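# A one-sided characterization of the Lipschitz stability of nuclear norm regularized convex problems with multiple solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cui and Sun characterized the robust isolated calmness of the Karush-Kuhn-Tucker (KKT) solution mapping of nuclear norm regularized convex problems by the primal and dual strict Robinson constraint qualifications (SRCQs). These conditions force the KKT point to be unique. We remove uniqueness on both sides and weaken the stability requirement. The primal solution set is robustly calm along rays of data perturbations if and only if a relaxed primal SRCQ holds at one relative interior solution and a relaxed dual SRCQ holds at every dual solution. This one-sided property already controls the whole KKT solution mapping under all canonical perturbations. The resulting bound is Lipschitz when the primal solution is unique. In general it has exponent 3/4 for the primal solutions and 1/2 for the dual solutions. Both exponents are sharp, and every rational number in [3/4, 1] occurs as an exact primal exponent. We also show that deciding the one-sided property is co-NP-hard.

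**Keywords.** robust calmness, nuclear norm, multiple solutions, strict Robinson constraint qualification, second order sufficient condition

**AMS subject classifications:** 90C25, 90C31, 49J53

## 1 Introduction

Consider a set-valued mapping $G:\mathbb X\rightrightarrows\mathbb Y$ between Euclidean spaces, a point $\bar y\in G(0)$, and the relation

$$\emptyset\ne G(p)\cap\mathcal N\subseteq G(0)+\kappa\|p\|\mathbb B, \tag{1}$$

where $\mathcal N$ is an open neighborhood of $\bar y$ and $\mathbb B$ is the unit ball. We call $G$ *robustly calm* for $\bar y$ if, for some $\mathcal N$ and $\kappa$, (1) holds for all $p$ near the origin. When $G(0)=\{\bar y\}$, this is the robust isolated calmness of [6]. We call $G$ *robustly upper Lipschitz* if one can take $\mathcal N=\mathbb Y$. Finally, $G$ is *radially robustly calm* for $\bar y$ if, for some $\mathcal N$, (1) holds on an initial segment of every ray from the origin. Here both $\kappa$ and the segment may depend on the ray.

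We study these properties for the problem

$$\begin{array}{ll}\min\limits_X & h(\mathcal FX+u_1)+\langle C-V,X\rangle+\|X\|_*\\ \text{s.t.}&\mathcal AX-b+u_2\in\mathcal Q\end{array}\tag{2}$$

and its dual

$$\begin{array}{ll}\max\limits_{y,w,S}&\langle u_2-b,y\rangle+\langle u_1,w\rangle-h^*(w)\\ \text{s.t.}&\mathcal A^*y+\mathcal F^*w+S+C=V,\quad y\in\mathcal Q^\circ,\quad\|S\|_2\le1 .\end{array}\tag{3}$$

Here $\mathcal F:\mathbb R^{m\times n}\to\mathbb R^{n_1}$ and $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^{n_2}$ are linear, and $\mathcal Q$ is a convex polyhedral cone. The function $h$ is closed, proper and convex, and is twice continuously differentiable on its open domain. We call $u=(u_1,u_2)$ the *data perturbation* and $V$ the *tilt perturbation*.

The solution sets of (2) and (3) are denoted by $\Omega_P(u,V)$ and $\Omega_D(u,V)$, and by $\Omega_P$ and $\Omega_D$ when $(u,V)=0$. The set $S_{\rm KKT}(u,V)$ of KKT points equals $\Omega_P(u,V)\times\Omega_D(u,V)$ whenever it is nonempty.

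**Assumption 1.1.** *The set $\Omega_P$ is nonempty and bounded. At some $X\in\Omega_P$, the Hessian $\nabla^2h(\mathcal FX)$ is positive definite and the Robinson constraint qualification $\mathcal A\mathbb R^{m\times n}+\mathcal T_{\mathcal Q}(\mathcal AX-b)=\mathbb R^{n_2}$ holds.*

Ding, Sun and Zhang [6] characterized the robust isolated calmness of KKT solution mappings of $C^2$-cone reducible programs by the second order sufficient condition (SOSC) and the SRCQ; see [12] for an extension. Cui and Sun [4] proved that for (2) and (3) the SOSC of either problem is equivalent to the SRCQ of the other. Robust isolated calmness therefore amounts to the two SRCQs. They asked what remains true when solutions are not unique. Nghia and Pham [14] extended the isolated calmness theory to regularizers that, together with their conjugates, have quadratic growth.

For multiple solutions, error bounds have been obtained under sufficient conditions such as strict complementarity [5, 7, 22]. For an isolated primal solution with several multipliers, the characterizations in [10, 13] involve the calmness of the multiplier mapping as a separate condition, and those in [21] assume a joint error bound. Closest to our one-sided viewpoint are [15, 16], which treat a unique solution $\bar x$ of $\min\{R(x)\mid\mathcal Ax=b\}$. They characterize stable recovery and isolated calmness in $b$ through the tangent cone at $\bar x$ to $\partial R^*(\operatorname{range}\mathcal A^*)$, the generally nonconvex set of all solutions for all right-hand sides.

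In this paper neither $\Omega_P$ nor $\Omega_D$ has to be a singleton, and strict complementarity is not assumed. Our main result, Theorem 5.1, characterizes the radial robust calmness of $u\mapsto\Omega_P(u,0)$ by relaxed forms of the two SRCQs, or of the two SOSCs. This property asks for no estimate on the multipliers, no tilt perturbation and no uniformity over directions. Nevertheless, we prove that it is equivalent to the bounds

$$\begin{aligned}\operatorname{dist}(X,\Omega_P)&\le\kappa\big(\|u\|+\|V\|+\|u\|^{1/2}(\rho\|V\|)^{1/4}\big),\\ \operatorname{dist}(\zeta,\Omega_D)&\le\kappa\big(\|u\|+\|V\|+(\rho\|V\|)^{1/2}\big)\end{aligned}\tag{4}$$

for all small $(u,V)$ and all $(X,\zeta)\in S_{\rm KKT}(u,V)$, where $\rho:=\operatorname{diam}\Omega_P$. For a unique KKT point, this recovers and strengthens the main results of [4]. For $\rho>0$, the property can hold although the KKT solution mapping fails to be calm, and the mixed term in (4) cannot be dropped.

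Section 2 collects preliminary facts. Section 3 develops the stability theory for an abstract primal-dual pair, and Section 4 supplies the required properties of the nuclear norm. The main theorems are in Section 5, and their sharpness is shown in Section 6.

We use the following notation.

- For a convex set $K$, $\operatorname{par}K$ is the subspace parallel to $\operatorname{aff}K$, and $\mathcal T_K$ is the tangent cone. The polar of a cone $K$ is $K^\circ$.
- The Frobenius, spectral and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$. We write $\theta:=\|\cdot\|_*$, so that $\theta^*$ is the indicator function of the spectral unit ball.
- $\mathbb S^p$ and $\mathbb S^p_+$ are the sets of symmetric and of symmetric positive semidefinite $p\times p$ matrices. The symbol $A\oplus B$ denotes a block diagonal matrix, whose blocks may be rectangular or empty.

## 2 Preliminaries

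Let $\Phi$ be a closed proper convex function on a Euclidean space $\mathbb E$. Its Fenchel-Young gap

$$\Delta_\Phi(z,s):=\Phi(z)+\Phi^*(s)-\langle z,s\rangle$$

is nonnegative, convex in each argument, and zero exactly when $s\in\partial\Phi(z)$. We write $\Delta$ for $\Delta_\Phi$. If $s\in\partial\Phi(\bar z)$, then

$$\Delta(z,s)=\Phi(z)-\Phi(\bar z)-\langle s,z-\bar z\rangle. \tag{5}$$

For $s\in\partial\Phi(z)$, the critical cone and the second subderivative are

$$\mathcal C_\Phi(z,s):=\big(\mathcal T_{\partial\Phi(z)}(s)\big)^\circ,\qquad \mathrm d^2\Phi(z|s)(d):=\liminf_{t\downarrow0,\ d'\to d}\frac{2\Delta(z+td',s)}{t^2}.$$

For $q\in\mathcal Q$ and $y\in\mathcal Q^\circ\cap q^\perp$, we also use the mutually polar cones $\mathcal C_{\mathcal Q}(q,y):=\mathcal T_{\mathcal Q}(q)\cap y^\perp$ and $\mathcal C_{\mathcal Q^\circ}(y,q):=\mathcal T_{\mathcal Q^\circ}(y)\cap q^\perp$.

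**Lemma 2.1** ([1, Corollary 3]). *Let $K_1,\dots,K_k$ be closed convex sets, of which $K_1,\dots,K_{k-1}$ are polyhedral, and let $K_1\cap\dots\cap K_{k-1}\cap\operatorname{ri}K_k\neq\emptyset$. Then on every bounded set, $\operatorname{dist}(\cdot,\bigcap_iK_i)$ is at most a constant multiple of $\max_i\operatorname{dist}(\cdot,K_i)$.*

Let $L\subseteq\mathbb E$ be a subspace. For $(u,v)\in L^\perp\times L$, define

$$\mathcal S(u,v):=\{(z,s)\mid s\in\partial\Phi(z),\ z\in u+L,\ s\in v+L^\perp\}.$$

On $(u+L)\times(v+L^\perp)$ we have $\Delta(z,s)=[\Phi(z)-\langle v,z\rangle]+[\Phi^*(s)-\langle u,s\rangle]$. Hence a nonempty $\mathcal S(u,v)$ is the product of the convex sets

$$\mathcal P(u,v):=\operatorname*{argmin}_{u+L}\,(\Phi-\langle v,\cdot\rangle),\qquad \mathcal D(u,v):=\operatorname*{argmin}_{v+L^\perp}\,(\Phi^*-\langle u,\cdot\rangle).$$

Through the end of Section 3, we assume that $\mathcal S(0,0)=:\mathcal P\times\mathcal D$ is nonempty and bounded. For $(z,s)\in\mathcal S(u,v)$ and $(\bar z,\bar s)\in\mathcal P\times\mathcal D$, direct expansion gives

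$$\Delta(z,\bar s)+\Delta(\bar z,s)=\langle z-\bar z,s-\bar s\rangle=\langle v,z-\bar z\rangle+\langle u,s-\bar s\rangle. \tag{6}$$

**Lemma 2.2.** *The set $\mathcal S(u,v)$ is nonempty for all small $(u,v)$. The distance of its points to $\mathcal P\times\mathcal D$ tends to zero uniformly as $(u,v)\to0$.*

*Proof.* With $\Pi$ denoting projection, the linear bijection $(z,s)\mapsto(\Pi_{L^\perp}z+\Pi_Ls,\ \Pi_Lz+\Pi_{L^\perp}s)$ preserves $\langle z,s\rangle$. It therefore maps the graph of $\partial\Phi$ onto the graph of a maximal monotone operator $T$, the partial inverse of [19]. It identifies $\mathcal S(u,v)$ with $T(u+v)$. Since $T(0)$ is nonempty and bounded, $0\in\operatorname{int}\operatorname{dom}T$ and $T$ is locally bounded at $0$ [18, 12.37, 12.38 and 12.41]. The closedness of the graph of $T$ completes the proof. □

## 3 Relaxed constraint qualifications and the stability of solution sets

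Fix $\hat z\in\operatorname{ri}\mathcal P$ and $\hat s\in\operatorname{ri}\mathcal D$. For $g\in\partial\Phi(\hat z)$, the function $\Delta(\cdot,g)$ is nonnegative and affine on $\mathcal P$ and vanishes at $\hat z$. Hence it vanishes on $\mathcal P$, that is,

$$\partial\Phi(\hat z)\subseteq\partial\Phi(z)\qquad\forall\,z\in\mathcal P. \tag{7}$$

For $s\in\mathcal D$ and $z\in\mathcal P$, consider the conditions

$$(\mathrm P_s)\quad \mathcal T_{\partial\Phi^*(s)}(\hat z)\cap L=\operatorname{par}\mathcal P,\qquad\qquad(\mathrm D_z)\quad\mathcal T_{\partial\Phi(z)}(\hat s)\cap L^\perp=\operatorname{par}\mathcal D .$$

In both, the inclusion $\supseteq$ is automatic. A convex set has the same tangent cone at all relative interior points of a convex subset, so these conditions do not depend on the choice of $\hat z$ and $\hat s$. By (7), neither does $(\mathrm D_{\hat z})$. Tests of this kind at a relative interior point appear in Pataki's closedness criterion [17].

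We need the following assumption, whose part (b) is a form of Lourenço's amenability [11]. We show in Section 5 that it is automatic for problem (2) under Assumption 1.1.

**Assumption 3.1.** *Statements (a) and (b) hold, and so do the statements obtained by exchanging $(\Phi,L,\mathcal P,\hat z)$ with $(\Phi^*,L^\perp,\mathcal D,\hat s)$.*

*(a) Let $z\in\mathcal P$, $\mathcal D\ni s_k\to s$, $t_k\downarrow0$ and $d_k\to d$ satisfy $\Delta(z+t_kd_k,s_k)=o(t_k^2)$. Then there is $g\in\mathbb E$ with $z+td+t^2g\in\partial\Phi^*(s)$ for all small $t>0$.*

*(b) There is $\kappa>0$ with $\operatorname{dist}(z,\mathcal P)\le\kappa\,(\operatorname{dist}(z,\operatorname{aff}\mathcal P)+\Delta(z,\hat s))$ for all $z$ near $\mathcal P$.*

Assumption 3.1 is in force for the rest of this section. It is symmetric, so each result below has a dual version.

**Lemma 3.1.** *Suppose that $(\mathrm P_s)$ holds for every $s$ in a compact set $\mathcal D'\subseteq\mathcal D$. Then there is $\kappa>0$ such that*

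$$\operatorname{dist}(z,\mathcal P)^2\le\kappa\big(\operatorname{dist}(z,L)^2+\Delta(z,s)\big)$$

*for all $z$ near $\mathcal P$ and all $s\in\mathcal D'$.*

*Proof.* Otherwise there are $z_k$ and $s_k\in\mathcal D'$ with

$$0<t_k:=\operatorname{dist}(z_k,\mathcal P)\to0,\qquad\operatorname{dist}(z_k,L)=o(t_k),\qquad\Delta(z_k,s_k)=o(t_k^2).$$

Write $z_k=\bar z_k+t_kd_k$ with $\bar z_k\in\mathcal P$ and $\|d_k\|=1$. We may assume that $d_k\to d\in L$ and $s_k\to s\in\mathcal D'$.

Since $\mathcal P$ is bounded and $\hat z\in\operatorname{ri}\mathcal P$, there is a fixed $\lambda\in(0,1)$ such that $\hat z=\lambda\bar z_k+(1-\lambda)z_k'$ with $z_k'\in\mathcal P$. By convexity,

$$\Delta(\hat z+\lambda t_kd_k,s_k)\le\lambda\Delta(z_k,s_k)=o(t_k^2).$$

Assumption 3.1(a) and $(\mathrm P_s)$ give $d\in\operatorname{par}\mathcal P$. Thus $\operatorname{dist}(z_k,\operatorname{aff}\mathcal P)=o(t_k)$. Moreover, (5) and $s-\hat s\in L^\perp$ give

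$$\Delta(z_k,\hat s)=\Delta(z_k,s_k)+t_k\langle s_k-\hat s,d_k\rangle=o(t_k).$$

Assumption 3.1(b) now yields $t_k=o(t_k)$, a contradiction. □

The necessity of $(\mathrm D_{\hat z})$ in the next proposition builds on the classical observation that Lipschitz stability requires the linearized problem to have a solution; see [3, Chapter 4].

**Proposition 3.1.** *Let $\rho:=\operatorname{diam}\mathcal P$. The following are equivalent.*

*(i) The mapping $\mathcal P(\cdot,0)$ is radially robustly calm for some point of $\mathcal P$.*

*(ii) There is $\kappa>0$ such that for all small $(u,v)$ and all $(z,s)\in\mathcal S(u,v)$, with $\delta:=\|u\|+\|v\|$,*

$$\operatorname{dist}(z,\mathcal P)\le\kappa\big(\delta+\|u\|^{1/2}(\rho\|v\|)^{1/4}\big),\qquad\operatorname{dist}(s,\mathcal D)\le\kappa\big(\delta+(\rho\|v\|)^{1/2}\big).$$

*(iii) $(\mathrm D_{\hat z})$ holds, and $(\mathrm P_s)$ holds for every $s\in\mathcal D$.*

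*Proof.* (ii) ⇒ (i). Take $v=0$ and use Lemma 2.2.

(i) ⇒ (iii). Let $\mathcal N$ be the neighborhood in (1). We may choose $\hat z\in\mathcal N\cap\operatorname{ri}\mathcal P$.

Let $s\in\mathcal D$ and $d\in\mathcal T_{\partial\Phi^*(s)}(\hat z)\cap L$. Assumption 3.1(a) with $s_k=s$ provides $g$ such that $z_t:=\hat z+td+t^2g\in\partial\Phi^*(s)$ for small $t>0$. Then $z_t\in\mathcal N$ and $(z_t,s)\in\mathcal S(t^2\Pi_{L^\perp}g,0)$. These perturbations lie on a single ray, so $\operatorname{dist}(z_t,\mathcal P)=O(t^2)$. It follows that $t\operatorname{dist}(d,\operatorname{par}\mathcal P)=O(t^2)$, which proves $(\mathrm P_s)$.

The convex cone $\mathcal T_{\partial\Phi(\hat z)}(\hat s)\cap L^\perp$ contains the subspace $\operatorname{par}\mathcal D$. To prove $(\mathrm D_{\hat z})$, it therefore suffices to show that any element $e$ of this cone orthogonal to $\operatorname{par}\mathcal D$ is zero.

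We perturb in the direction $e$ itself. Choose $(z_t,s_t)\in\mathcal S(te,0)$ with $z_t\in\mathcal N$, and let $\bar z_t:=\Pi_{\mathcal P}(z_t)$. By (i), the vectors $d_t:=(z_t-\bar z_t)/t\in e+L$ are bounded. By Lemma 2.2, along some sequence $t\downarrow0$ we have $d_t\to d\in e+L$ and $s_t\to\bar s\in\mathcal D$.

For $g\in\partial\Phi(\hat z)$, (7) and monotonicity give $\langle g-s_t,d_t\rangle\le0$, and so $\langle g-\bar s,d\rangle\le0$. Also $\langle\bar s-\hat s,d\rangle=\langle\bar s-\hat s,e\rangle=0$, because $\bar s-\hat s\in\operatorname{par}\mathcal D\subseteq L^\perp$. Hence

$$\langle g-\hat s,d\rangle\le0\qquad\forall\,g\in\partial\Phi(\hat z).$$

Since $e$ is tangent to $\partial\Phi(\hat z)$ at $\hat s$, we obtain $\|e\|^2=\langle e,d\rangle\le0$.

(iii) ⇒ (ii). Let $(z,s)\in\mathcal S(u,v)$ with $\delta$ small, so that $(z,s)$ is near $\mathcal P\times\mathcal D$. Put $\bar z:=\Pi_{\mathcal P}(z)$, $\bar s:=\Pi_{\mathcal D}(s)$, $p:=\|z-\bar z\|$ and $q:=\|s-\bar s\|$. Lemma 3.1 with $\mathcal D'=\mathcal D$, combined with (6) at $(\bar z,\bar s)$, gives

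$$p^2\le\kappa\big(\|u\|^2+\|v\|p+\|u\|q\big). \tag{8}$$

The dual version of Lemma 3.1 for the set $\{\hat z\}$, combined with (6) at $(\hat z,\bar s)$, gives

$$q^2\le\kappa\big(\|v\|^2+\|v\|(p+\rho)+\|u\|q\big). \tag{9}$$

Adding (8) and (9) yields $p+q=O(\delta+(\rho\|v\|)^{1/2})$. Substituting this bound for $q$ into (8) yields $p^2=O(\delta^2+\delta p+\|u\|(\rho\|v\|)^{1/2})$, and the bound on $p$ follows. □

**Proposition 3.2.** *The mapping $\mathcal S$ is robustly upper Lipschitz if and only if $(\mathrm P_s)$ and $(\mathrm D_z)$ hold for all $s\in\mathcal D$ and all $z\in\mathcal P$.*

*Proof.* Necessity follows from Proposition 3.1 and its dual version. For sufficiency, the dual version of Lemma 3.1 now applies to the whole of $\mathcal P$. We may thus use $\bar z$ in place of $\hat z$ when deriving (9), which removes $\rho$. Adding (8) gives $p+q=O(\delta)$. □

## 4 Second order properties of the nuclear norm function and its conjugate

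Let $S\in\partial\theta(X)$. After orthogonal changes of the row and column bases,

$$X=\Sigma\oplus0\oplus0,\qquad S=I\oplus I\oplus Z,\qquad\|Z\|_2<1, \tag{10}$$

where $\Sigma$ is diagonal and positive definite. We label the three groups of rows and columns by $\alpha,\beta,\gamma$. The matrix obtained from $H$ by deleting the rows and columns in $\alpha$ is denoted by $H_0$. It is known [20, 22] that

$$\partial\theta(X)=\{I_{|\alpha|}\oplus W\mid\|W\|_2\le1\},\qquad\partial\theta^*(S)=\{W\oplus0\mid W\in\mathbb S_+^{|\alpha|+|\beta|}\}, \tag{11}$$

and that $\theta'(X;H)=\operatorname{tr}H_{\alpha\alpha}+\|H_0\|_*$.

In Assumption 3.1(a) the subgradient moves, and the partition (10) may change in the limit. We handle this with an inequality that involves no spectral gap.

**Lemma 4.1.** *For all $X$ and all $S$ with $\|S\|_2\le1$,*

$$\max\big\{\|S^TX-(X^TX)^{1/2}\|^2,\ \|XS^T-(XX^T)^{1/2}\|^2\big\}\le2\|X\|_2\,\Delta_\theta(X,S).$$

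*Proof.* Let $X=\sum_i\sigma_ia_ic_i^T$ be a singular value decomposition. The first quantity equals $\sum_i\sigma_i^2\|S^Ta_i-c_i\|^2$. We have $\|S^Ta_i-c_i\|^2\le2(1-a_i^TSc_i)$, while $\Delta_\theta(X,S)=\sum_i\sigma_i(1-a_i^TSc_i)$. This proves the first bound, and transposition gives the second. □

**Proposition 4.1.** *Let $X$ and $S$ be as in (10). For a matrix $H$, the following are equivalent.*

*(i) $\Delta_\theta(X+t_kH_k,S_k)=o(t_k^2)$ for some $t_k\downarrow0$, $H_k\to H$ and $\partial\theta(X)\ni S_k\to S$.*

*(ii) $\theta'(X;H)=\langle S,H\rangle$, and both $S^TH$ and $HS^T$ are symmetric.*

*(iii) $H=W\oplus0$ with $W\in\mathbb S^{|\alpha|+|\beta|}$ and $W_{\beta\beta}\succeq0$.*

*(iv) There is $G$ with $X+tH+t^2G\in\partial\theta^*(S)$ for all small $t>0$.*

*The set of such $H$ equals $\mathcal T_{\partial\theta^*(S)}(X)$ and is the zero set of $\mathrm d^2\theta(X|S)$.*

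*Proof.* Statement (iv) implies $H\in\mathcal T_{\partial\theta^*(S)}(X)$. This implies $\mathrm d^2\theta(X|S)(H)=0$, which implies (i).

(i) ⇒ (ii). Dividing (5) by $t_k$ and passing to the limit gives $\theta'(X;H)=\langle S,H\rangle$. By Lemma 4.1, $S_k^TX$ is symmetric and the skew-symmetric part of $S_k^T(X+t_kH_k)$ is $o(t_k)$. Hence $S^TH$ is symmetric. The same argument applies to $HS^T$.

(ii) ⇒ (iii). The first condition reads $\|H_0\|_*=\langle I\oplus Z,H_0\rangle$. By (11), $H_0=H_{\beta\beta}\oplus0$ with $H_{\beta\beta}\in\mathbb S^{|\beta|}_+$. The symmetry conditions give

$$H_{\alpha\alpha}=H_{\alpha\alpha}^T,\qquad H_{\beta\alpha}=H_{\alpha\beta}^T,\qquad H_{\alpha\gamma}^T=Z^TH_{\gamma\alpha},\qquad H_{\gamma\alpha}=ZH_{\alpha\gamma}^T .$$

As $\|Z\|_2<1$, both $H_{\alpha\gamma}$ and $H_{\gamma\alpha}$ vanish.

(iii) ⇒ (iv). Take $G=0\oplus cI\oplus0$ with $c>\|H_{\beta\alpha}\Sigma^{-1}H_{\alpha\beta}\|_2$. For small $t>0$, the matrix $\Sigma+tH_{\alpha\alpha}$ is positive definite, and its Schur complement

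$$tH_{\beta\beta}+t^2\big(cI-H_{\beta\alpha}(\Sigma+tH_{\alpha\alpha})^{-1}H_{\alpha\beta}\big)$$

is positive semidefinite. Now use (11). □

**Proposition 4.2.** *Let $X$ and $S$ be as in (10). For a matrix $H$, the following are equivalent.*

*(i) $\Delta_\theta(X_k,S+t_kH_k)=o(t_k^2)$ for some $t_k\downarrow0$, $H_k\to H$ and $\partial\theta^*(S)\ni X_k\to X$.*

*(ii) $H=0\oplus H_0$ and $H_{\beta\beta}+H_{\beta\beta}^T\preceq0$.*

*(iii) There is $G$ with $S+tH+t^2G\in\partial\theta(X)$ for all small $t>0$.*

*The set of such $H$ equals $\mathcal T_{\partial\theta(X)}(S)$ and is the zero set of $\mathrm d^2\theta^*(S|X)$.*

*Proof.* As before, it suffices to prove (i) ⇒ (ii) ⇒ (iii).

Assume (i). Then $\|S+t_kH_k\|_2\le1$ for large $k$, so the symmetric parts of $H_{\alpha\alpha}$ and $H_{\beta\beta}$ are negative semidefinite. The gap in (i) equals $-t_k\langle H_k,X_k\rangle$, so $\langle H_{\alpha\alpha},\Sigma\rangle=0$. Therefore $H_{\alpha\alpha}$ is skew-symmetric.

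By Lemma 4.1, $S^TX_k$ is symmetric and the skew-symmetric part of $(S+t_kH_k)^TX_k$ is $o(t_k)$. Thus $H^TX$ is symmetric, and likewise $XH^T$. This forces $H=H_{\alpha\alpha}\oplus H_0$ and $H_{\alpha\alpha}\Sigma+\Sigma H_{\alpha\alpha}=0$. Hence $H_{\alpha\alpha}=0$, which proves (ii).

Assume (ii), and recall that $S_0=I\oplus Z$. For a unit vector $\xi=(\xi_\beta,\xi_\gamma)$ and $t\ge0$,

$$\|(S_0+tH_0)\xi\|^2\le1-(1-\|Z\|_2^2)\|\xi_\gamma\|^2+4t\|H_0\|_2\|\xi_\gamma\|+t^2\|H_0\|_2^2\le1+ct^2,$$

where $c>0$ is independent of $t$ and $\xi$. For small $t$, put $\tau:=t/(1-4ct^2)\le2t$. Then

$$\|S_0+tH_0-4ct^2S_0\|_2=(1-4ct^2)\|S_0+\tau H_0\|_2\le(1-4ct^2)(1+4ct^2)\le1 .$$

So (iii) holds with $G=0\oplus(-4cS_0)$. □

## 5 The stability of the primal, dual and KKT solution mappings

Assumption 1.1 is in force in this section. We put (2) and (3) in the form of Section 2 by setting $z=(X,z_1,z_2)$, $s=(S+C,w,y)$ and

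$$\Phi(z):=\theta(X)+\langle C,X\rangle+h(z_1)+\delta_{\mathcal Q}(z_2-b),\qquad L:=\{(X,\mathcal FX,\mathcal AX)\mid X\in\mathbb R^{m\times n}\}, \tag{12}$$

where $\delta_{\mathcal Q}$ is the indicator function of $\mathcal Q$. The KKT system becomes

$$s\in\partial\Phi(z),\qquad z\in(0,u_1,u_2)+L,\qquad s\in(V,0,0)+L^\perp.$$

The maps $u\mapsto\Pi_{L^\perp}(0,u_1,u_2)$ and $V\mapsto\Pi_L(V,0,0)$ are linear isomorphisms onto $L^\perp$ and $L$. For $z\in(0,u_1,u_2)+L$, we have

$$\operatorname{dist}(X,\Omega_P)\le\operatorname{dist}(z,\mathcal P)\le c\,(\operatorname{dist}(X,\Omega_P)+\|u\|)$$

with a fixed constant $c$. The Robinson constraint qualification makes $\mathcal S(0,0)$ nonempty and $\Omega_D$ bounded. Hence the results of Section 3 transfer to (2) and (3) once Assumption 3.1 is verified.

Fix $\hat X\in\operatorname{ri}\Omega_P$ and $\hat\zeta=(\hat y,\hat w,\hat S)\in\operatorname{ri}\Omega_D$. Let $\mathcal M$ be the set of $y$-components of $\Omega_D$.

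**Proposition 5.1.** *The pair $(\Phi,L)$ in (12) satisfies Assumption 3.1.*

*Proof.* The gap $\Delta$ is the sum of the nonnegative gaps of $\theta$, $h$ and $\delta_{\mathcal Q}$. Let $\bar z_1:=\mathcal FX$ for the solution $X$ in Assumption 1.1. Every dual solution has $w=\hat w=\nabla h(\bar z_1)$. The local quadratic lower and upper bounds on $h$ give, for some $c>0$ and all $(z_1,w)$ near $(\bar z_1,\hat w)$,

$$\Delta_h(z_1,\hat w)\ge c\|z_1-\bar z_1\|^2,\qquad\Delta_h(\bar z_1,w)\ge c\|w-\hat w\|^2. \tag{13}$$

In particular $\partial h^*(\hat w)=\{\bar z_1\}$, so $z_1=\bar z_1$ throughout $\mathcal P$.

*Part (a) and its dual.* These can be checked componentwise. For $\theta$, use Propositions 4.1 and 4.2. For $h$, (13) shows that the corresponding component of $d$ is zero. For $\delta_{\mathcal Q}$, with $q:=z_2-b$, the hypothesis of (a) gives $d_2\in\mathcal T_{\mathcal Q}(q)\cap y^\perp$. By polyhedrality, $q+td_2\in\mathcal Q\cap y^\perp=\partial\delta_{\mathcal Q^\circ}(y)$ for small $t$. The same argument applies to $\mathcal Q^\circ$.

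*Part (b).* Use the coordinates (10) for $(\hat X,\hat S)$. The set $K:=\{W\oplus0\mid W\in\mathbb S_+^{|\alpha|}\}$ is a face of $\partial\theta^*(\hat S)$ with $\hat X\in\operatorname{ri}K$. Since $\hat X\in\operatorname{ri}\Omega_P$, we have $\Omega_P\subseteq K$. On $\operatorname{aff}\mathcal P\subseteq L$ we have $z_1=\bar z_1$ and $\langle z_2-b,\hat y\rangle=0$. Consequently,

$$\mathcal P=\operatorname{aff}\mathcal P\cap\{z\mid z_2-b\in\mathcal Q\}\cap\{z\mid X\in K\}.$$

If $\Delta(z,\hat s)$ is finite, then $z_2-b\in\mathcal Q$. By Lemma 2.1, it remains to bound $\operatorname{dist}(X,K)$.

The matrix component of $\Pi_{\operatorname{aff}\mathcal P}(z)$ is $X'=W\oplus0$ with $W\in\mathbb S^{|\alpha|}$, and

$$\operatorname{dist}(X',K)\le\|W\|_*-\operatorname{tr}W=\Delta_\theta(X',\hat S).$$

Since $\Delta_\theta(\cdot,\hat S)$ is Lipschitz continuous and $\|X-X'\|\le\operatorname{dist}(z,\operatorname{aff}\mathcal P)$, (b) follows.

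*The dual of (b).* The set $K':=\{I_{|\alpha|+|\beta|}\oplus W\mid\|W\|_2\le1\}$ is a face of $\partial\theta(\hat X)$ with $\hat S\in\operatorname{ri}K'$. As above,

$$\mathcal D=\operatorname{aff}\mathcal D\cap\{s\mid y\in\mathcal Q^\circ\}\cap\{s\mid S\in K'\}.$$

If $\Delta(\hat z,s)$ is finite, then $y\in\mathcal Q^\circ$ and $\|S\|_2\le1$. The projection $I\oplus S_{\gamma\gamma}$ of $S$ onto $\operatorname{aff}K'$ then lies in $K'$. Thus $\operatorname{dist}(S,K')\le\operatorname{dist}(s,\operatorname{aff}\mathcal D)$, and Lemma 2.1 finishes the proof. □

We say that the *relaxed primal SRCQ* holds at $X\in\Omega_P$ if

$$\mathcal C_{\mathcal Q}(\mathcal AX-b,\hat y)-\mathcal A\,\mathcal C_\theta(X,\hat S)=(\operatorname{par}\mathcal M)^\perp. \tag{14}$$

The *relaxed dual SRCQ* holds at $\zeta=(y,w,S)\in\Omega_D$ if

$$\mathcal F^*\mathbb R^{n_1}+\mathcal A^*\mathcal C_{\mathcal Q^\circ}(y,\mathcal A\hat X-b)+\mathcal C_{\theta^*}(S,\hat X)=(\operatorname{par}\Omega_P)^\perp. \tag{15}$$

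Put $M:=\nabla^2h(\mathcal F\hat X)$. The *relaxed primal SOSC* holds for $\zeta=(y,w,S)\in\Omega_D$ if

$$\langle\mathcal FH,M\mathcal FH\rangle+\mathrm d^2\theta(\hat X|S)(H)>0 \tag{16}$$

for all $H\notin\operatorname{par}\Omega_P$ with $\mathcal AH\in\mathcal C_{\mathcal Q}(\mathcal A\hat X-b,y)$. The *relaxed dual SOSC* holds for $X\in\Omega_P$ if

$$\langle\omega,M^{-1}\omega\rangle+\mathrm d^2\theta^*(\hat S|X)(H)>0 \tag{17}$$

for all $(\eta,\omega,H)\notin\operatorname{par}\Omega_D$ with $\mathcal A^*\eta+\mathcal F^*\omega+H=0$ and $\eta\in\mathcal C_{\mathcal Q^\circ}(\hat y,\mathcal AX-b)$.

For a unique KKT point the parallel subspaces are zero, and (14) and (15) are the SRCQs of [4]. In that case the next proposition corresponds to [4, Theorems 5.1 and 5.2], and its tangent cone form appears in [8, 14].

**Proposition 5.2.** *For each $\zeta\in\Omega_D$, conditions (15), (16) and $(\mathrm P_s)$ are equivalent. For each $X\in\Omega_P$, conditions (14), (17) and $(\mathrm D_z)$ are equivalent.*

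*Proof.* We have $\partial\Phi^*(s)=\partial\theta^*(S)\times\{\mathcal F\hat X\}\times(b+\mathcal Q\cap y^\perp)$. So $(\mathrm P_s)$ reads

$$\{H\in\mathcal T_{\partial\theta^*(S)}(\hat X)\mid\mathcal FH=0,\ \mathcal AH\in\mathcal C_{\mathcal Q}(\mathcal A\hat X-b,y)\}=\operatorname{par}\Omega_P .$$

By Proposition 4.1 and $M\succ0$, this is equivalent to (16). Taking polars gives (15) with a closure on the left. The closure can be dropped, since a convex set whose closure is a subspace equals that subspace.

Similarly, $(\mathrm D_z)$ reads

$$\{\eta\in\mathcal C_{\mathcal Q^\circ}(\hat y,\mathcal AX-b)\mid-\mathcal A^*\eta\in\mathcal T_{\partial\theta(X)}(\hat S)\}=\operatorname{par}\mathcal M .$$

This is equivalent to (17) by Proposition 4.2, and to (14) by polarity. □

We can now state the main result. Recall from Lemma 2.2 that $S_{\rm KKT}(u,V)$ is nonempty for all small $(u,V)$.

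**Theorem 5.1.** *Under Assumption 1.1, the following are equivalent.*

*(i) The mapping $u\mapsto\Omega_P(u,0)$ is radially robustly calm for some $X\in\Omega_P$.*

*(ii) The mapping $u\mapsto S_{\rm KKT}(u,0)$ is robustly upper Lipschitz.*

*(iii) For some $\kappa>0$, the bounds (4) hold for all small $(u,V)$ and all $(X,\zeta)\in S_{\rm KKT}(u,V)$.*

*(iv) The relaxed primal SRCQ (14) holds at $\hat X$, and the relaxed dual SRCQ (15) holds at every $\zeta\in\Omega_D$.*

*(v) The relaxed dual SOSC (17) holds for $\hat X$, and the relaxed primal SOSC (16) holds for every $\zeta\in\Omega_D$.*

*Proof.* Clearly (iii) ⇒ (ii) ⇒ (i). By Proposition 5.2, each of (iv) and (v) is equivalent to statement (iii) of Proposition 3.1. That proposition applies by Proposition 5.1, and it gives (i) ⇒ (iv) ⇒ (iii). □

The dual version of Proposition 3.1 gives, by the same proof, the following counterpart.

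**Theorem 5.2.** *Under Assumption 1.1, the following are equivalent.*

*(i) The mapping $V\mapsto\Omega_D(0,V)$ is radially robustly calm for some $\zeta\in\Omega_D$.*

*(ii) The mapping $V\mapsto S_{\rm KKT}(0,V)$ is robustly upper Lipschitz.*

*(iii) Statement (iii) of Theorem 5.1 holds with $(X,\Omega_P,u)$ and $(\zeta,\Omega_D,V)$ exchanged in (4), and with $\rho=\operatorname{diam}\Omega_D$.*

*(iv) Condition (15) holds at $\hat\zeta$, and (14) holds at every $X\in\Omega_P$.*

*(v) Condition (16) holds for $\hat\zeta$, and (17) holds for every $X\in\Omega_P$.*

The two one-sided properties combine as follows.

**Theorem 5.3.** *Under Assumption 1.1, $S_{\rm KKT}$ is robustly upper Lipschitz in $(u,V)$ if and only if the statements of both Theorem 5.1 and Theorem 5.2 hold. Moreover:*

*(a) If $\Omega_P$ is a singleton, the statements of Theorem 5.1 suffice.*

*(b) If $\Omega_D$ is a singleton, the statements of Theorem 5.2 suffice.*

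*(c) If both are singletons, each statement of Theorems 5.1 and 5.2 is equivalent to the robust isolated calmness of the mapping studied in [4], which assigns to $(u_2,V)$ the KKT pairs $(X,y)$ of (2) with $u_1=0$.*

*Proof.* By Propositions 3.2 and 5.2, $S_{\rm KKT}$ is robustly upper Lipschitz if and only if (14) holds throughout $\Omega_P$ and (15) holds throughout $\Omega_D$. This gives the first assertion, (a) and (b).

In case (c), each statement therefore implies the robust isolated calmness. Conversely, the latter and Lemma 2.2 give $\|X-\hat X\|+\|y-\hat y\|=O(\|V\|)$ on $S_{\rm KKT}(0,V)$. The same estimate follows for $w=\nabla h(\mathcal FX)$ and $S=V-C-\mathcal A^*y-\mathcal F^*w$. Thus Theorem 5.2(ii) holds, and by (b) so do all the other statements. □

**Remark 5.1.** In [4], $h$ is only assumed to be essentially strictly convex, but the proof of Theorem 5.1 there uses a positive definite Hessian. This stronger hypothesis is needed. For the unconstrained scalar problem $\min\,(x-1)^4-x+|x|-Vx$ with $\mathcal F=1$, both SRCQs hold at $V=0$. Yet the solution for small $V$ is $1+(V/4)^{1/3}$.

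## 6 The sharpness of the exponents and of the conditions

Under the conditions of Theorem 5.1, the primal solution set is upper Lipschitz in $u$ and in $V$ separately. For joint perturbations of size $\delta$, the bounds (4) give only $O(\delta^{3/4})$ for the primal solutions and $O(\delta^{1/2})$ for the dual solutions. We first show that neither rate can be improved.

Let $E_P(\delta)$ be the supremum of $\operatorname{dist}(X,\Omega_P)$ over all $(X,\zeta)\in S_{\rm KKT}(u,V)$ with $\|u\|+\|V\|\le\delta$. Define $E_D(\delta)$ in the same way from $\operatorname{dist}(\zeta,\Omega_D)$.

**Theorem 6.1.** *For every rational $\nu\in[3/4,1]$, there is an instance of (2) that has a unique dual solution, satisfies Assumption 1.1 and the statements of Theorem 5.1, and has $E_P(\delta)=\Theta(\delta^\nu)$ and $E_D(\delta)=\Theta(\delta^{1/2})$ as $\delta\downarrow0$.*

*Proof.* Write $\lambda:=2\nu-1=i/j\in[1/2,1]$ with positive integers $i$ and $j$.

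*Construction.* We use the standard semidefinite representation of a rational power [2]. Take a complete binary tree with $2^\ell\ge j$ leaves, where $\ell\ge1$. Label the root by a variable $\tau$. Label $i$ leaves by a variable $\sigma$, another $j-i$ leaves by $1$, and the remaining leaves by $\tau$. Give every other node a new variable.

Let $\mathcal L\subseteq\mathbb S^r$ be the affine space of block diagonal matrices whose blocks are, in this order,

$$\begin{pmatrix}1&\tau\\ \tau&\sigma\end{pmatrix},\quad\sigma,\quad1-\sigma,\quad\tau,\quad1-\tau,\quad\text{and}\quad\begin{pmatrix}\omega'&\omega\\ \omega&\omega''\end{pmatrix}$$

for each node $\omega$ with children $\omega',\omega''$. The set $\mathcal W:=\mathcal L\cap\mathbb S^r_+$ is compact, since all labels lie in $[0,1]$ on it.

On $\mathcal W$, the tree blocks imply $\tau^{2^\ell}\le\sigma^i\tau^{2^\ell-j}$, so $0\le\tau\le\sigma^\lambda\le1$. Conversely, every such pair $(\tau,\sigma)$ occurs: let each new variable be the geometric mean of its children, and note that $\tau^2\le\sigma$ because $\lambda\geq1/2$. If $0<\tau<\sigma^\lambda<1$, values slightly below the geometric means give a positive definite $\hat W\in\mathcal W$.

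For $X=[Y\ \ x]\in\mathbb R^{r\times(r+1)}$, consider

$$\min\ \|X\|_*-\operatorname{tr}Y\quad\text{s.t.}\quad\tfrac12(Y+Y^T)\in\mathcal L,\quad x_2=\dots=x_r=0 .$$

Write the constraints as $\mathcal AX=b$ with $\mathcal A$ onto. There is no term $h$. The objective equals $\Delta_\theta(X,\hat S)$ for $\hat S:=[I\ \ 0]$, so $\Omega_P=\{[W\ \ 0]\mid W\in\mathcal W\}$.

At $\hat X=[\hat W\ \ 0]$ we have $\partial\theta(\hat X)=\{\hat S\}$. Hence the dual solution is unique and $(\mathrm D_{\hat z})$ holds. Also $\mathcal T_{\partial\theta^*(\hat S)}(\hat X)=\{[W\ \ 0]\mid W\in\mathbb S^r\}$ meets $\ker\mathcal A$ exactly in $\operatorname{par}\Omega_P$. So Theorem 5.1(iv) holds, and (4) gives $E_D(\delta)=O(\delta^{1/2})$.

*Upper bound on $E_P$.* Let $X=[Y\ \ x]$ and $S=[R\ \ \xi]$ belong to a KKT point for a perturbation of size at most $\delta$. They remain bounded by Lemma 2.2. Since $S-\hat S-V\in\operatorname{range}\mathcal A^*$, we have $R-R^T=O(\delta)$ and $\xi_1=O(\delta)$.

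By (6), $\langle\hat W,I-R\rangle=\Delta_\theta(\hat X,S)=O(\delta)$. The symmetric part of $I-R$ is positive semidefinite and $\hat W\succ0$, so $R=I+O(\delta)$. Then $SS^T\preceq I$ gives $\|\xi\|^2=O(\delta)$.

As $S\in\partial\theta(X)$, we have $X=NS$ with $N:=(XX^T)^{1/2}$. Thus $Y=N+O(\delta)$ and $\operatorname{dist}(N,\mathcal L)=O(\delta)$. By Lemma 2.1, $N=W+O(\delta)$ for some $W\in\mathcal W$. Hence $x=W\xi+O(\delta)$, and in particular

$$x_1=\tau\xi_2+O(\delta),\qquad x_2=\sigma\xi_2+O(\delta).$$

Feasibility gives $x_k=O(\delta)$ for $k\ge2$, so $\sigma\xi_2=O(\delta)$. Therefore

$$|\tau\xi_2|\le|\sigma\xi_2|^\lambda|\xi_2|^{1-\lambda}=O(\delta^{\lambda+(1-\lambda)/2})=O(\delta^\nu),$$

and $\|X-[W\ \ 0]\|=O(\delta^\nu)$.

*Lower bounds.* For small $t>0$, choose $W_t\in\mathcal W$ with $(\tau,\sigma)=(t^\lambda,t)$. With $e_2$ the second coordinate vector, set

$$R_t:=I+(\sqrt{1-t^2}-1)e_2e_2^T,\qquad S_t:=[R_t\ \ te_2],\qquad X_t:=W_tS_t .$$

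The rows of $S_t$ are orthonormal, so $S_t\in\partial\theta(X_t)$. Since $[0\ \ te_2]\in\operatorname{range}\mathcal A^*$, the dual constraint holds with $V=[R_t-I\ \ 0]=O(t^2)$.

The square block of $X_t$ is $W_t+O(t^2)$, and its last column is $(t^{1+\lambda},t^2,0,\dots,0)^T$. So $X_t$ is feasible for some $u=O(t^2)$. Finally, $\operatorname{dist}(X_t,\Omega_P)\ge t^{2\nu}$ and $\|S_t-\hat S\|\ge t$. □

In these examples $S_{\rm KKT}$ is not upper Lipschitz. By Theorem 5.3, condition (14) fails at some primal solution, so "at $\hat X$" in Theorem 5.1(iv) cannot be replaced by "at every primal solution". The next result shows that "at every $\zeta\in\Omega_D$" cannot be replaced by "at $\hat\zeta$" either.

**Theorem 6.2.** *Consider $\min\{\|X\|_*\mid\mathcal AX=b\}$ with rational data and $\mathcal A$ onto. It is co-NP-hard to decide whether the statements of Theorem 5.1 hold. This remains true when the solution $\hat X$ is unique, known and of rank one, $\hat S\in\operatorname{ri}\partial\theta(\hat X)$, and (14) and (15) hold at $\hat X$ and $\hat\zeta$.*

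*Proof.* Given rational $B_1,\dots,B_l\in\mathbb S^k$, it is NP-hard to decide whether

$$p^TB_ip=0,\qquad i=1,\dots,l, \tag{18}$$

has a solution $p\ne0$. Indeed, the equations $p_1^2=\dots=p_k^2$ and $(a^Tp)^2=0$ encode the partition problem [9].

Put $B_i':=B_i\oplus(-\operatorname{tr}B_i)$ and $m=n=2k+3$, and let $e$ be the first coordinate vector. For $p\in\mathbb R^k$, set $\tilde p:=(0,p,0,\dots,0)\in\mathbb R^n$ and $H_p:=e\tilde p^T+\tilde pe^T$. Define

$$\begin{aligned}\mathcal V_1&:=\{(\operatorname{tr}W)\oplus W\oplus((\operatorname{tr}W)I-W)\mid W\in\mathbb S^{k+1},\ \langle B_i',W\rangle=0\ \ \forall i\},\\ \mathcal V_2&:=\{ef^T+ge^T\mid f,g\perp e\}\cap\{H_p\mid p\in\mathbb R^k\}^\perp .\end{aligned}$$

In polynomial time, compute a surjective rational $\mathcal A$ with $\operatorname{range}\mathcal A^*=\mathcal V_1+\mathcal V_2$. Set $\hat X:=ee^T$ and $b:=\mathcal A\hat X$.

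By (11), the set $\partial\theta(\hat X)\cap\operatorname{range}\mathcal A^*$ consists of the matrices

$$S_W:=1\oplus W\oplus(I-W),\qquad W\succeq0,\quad\operatorname{tr}W=1,\quad\langle B_i',W\rangle=0\ \ \forall i .$$

The choice $W=I/(k+1)$ gives a relative interior point $\hat S$ of this set, with $\|\hat S_0\|_2<1$. Hence $\hat X$ is optimal, and the matrices $S_W$ are the $S$-components of the dual solutions. The solution is unique because $\partial\theta^*(\hat S)=\mathbb R_+\hat X$. Moreover, $\mathcal T_{\partial\theta(\hat X)}(\hat S)=\operatorname{par}\partial\theta(\hat X)$, and $(\mathrm D_{\hat z})$ follows.

Now let $H\in\ker\mathcal A\cap\mathcal T_{\partial\theta^*(S_W)}(\hat X)$. By Proposition 4.1(ii),

$$\theta'(\hat X;H)=\langle S_W,H\rangle=0=\langle\hat S,H\rangle .$$

Since $\|\hat S_0\|_2<1$, this forces $H_0=0$ and then $H_{11}=0$. As $H\perp\mathcal V_2$, we get $H=H_p$ for some $p$.

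Every $H_p$ lies in $\ker\mathcal A$. It satisfies Proposition 4.1(ii) for $S_W$ exactly when $S_W\tilde p=\tilde p$. For $p\ne0$, since $W\succeq0$ and $\operatorname{tr}W=1$, this means $W=(pp^T/\|p\|^2)\oplus0$. Such a $W$ satisfies the constraints $\langle B_i',W\rangle=0$ exactly when $p$ solves (18).

Thus (15) always holds at $\hat\zeta$, and it holds at every dual solution if and only if (18) has no nonzero solution. □

One property is not characterized here: the upper Lipschitz continuity of the primal solution mapping alone under joint perturbations $(u,V)$, when $\Omega_P$ is not a singleton. By Theorem 6.1, it is strictly stronger than the statements of Theorem 5.1 (take $\nu<1$) and strictly weaker than the upper Lipschitz continuity of $S_{\rm KKT}$ (take $\nu=1$). We do not know a condition on the problem data that decides it.
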